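# VC lower bounds for a learning system with forgetting and an arbitrary read-out

Claude

*Autonomous unpublished manuscript*

**Abstract** A learning system with exponential forgetting keeps a weighted average of infinitely many samples. Akaho gave the generalization error $O(\sqrt{h\alpha})$ for the minimizer of this average, where $h$ is the VC dimension and $\alpha$ is the forgetting parameter. We determine how much is gained by keeping exact averages for several parameters $\alpha_1,\dots,\alpha_k$ and processing them by an arbitrary rule. If the environment drifts by at most $\Delta$ per step, the minimax error has the order of $\min_\beta(\sqrt{h\beta}+\Delta/\beta)$, truncated at 1. Here $\beta$ is obtained by connecting some of the $\alpha_j$ in series or in parallel, like resistances. The constants do not depend on $k$. The lower bound assumes that $h\sum_j\alpha_j$ is small, and that $h\Delta$ and the $h\alpha_j$ are not exponentially small in its reciprocal. For a stationary environment, we prove a corresponding lower bound when the averages carry a doubly exponentially small error.

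## 1 Introduction

Akaho [1] studied a learner which gives the weight $\alpha(1-\alpha)^i$ to the sample of age $i$ and minimizes the weighted empirical risk. For a stationary environment he gave the generalization error $O(\sqrt{h\alpha})$, and $O(h\alpha)$ when the risk is small. He proposed to choose $\alpha$ by comparing the resulting bounds.

One may try to improve such a system in two ways without storing the samples:

(1) the minimization can be replaced by a more elaborate rule, since the averages depend on the whole infinite past;

(2) the averages for several values of $\alpha$, which the comparison needs anyway, can be combined.

Known results do not limit these improvements. In Bartlett's model of drift [2], a learner with access to all samples has minimax error of order $(h\Delta)^{1/3}$, by Barve and Long [3] and Long [4]. Mazzetto and Upfal [5] nearly attain this without knowing $\Delta$. Weighted risk minimization is analyzed in [6, 7], and a geometric grid of forgetting parameters is used in [8]. The lower bounds in these works do not take account of what the learner has forgotten. Lower bounds for limited memory [9] count states, so they do not apply to exact real numbers.

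For Gaussian observations the question would be one of linear algebra, as in [10, 11]. For binary losses it is not. When $\alpha=1/2$, the binary digits of the weighted risk are the individual losses. In general the weighted risk is distributed as a Bernoulli convolution [12], whose fine structure depends on the arithmetic of $\alpha$ [13].

In this paper we find the minimax error over all rules, up to absolute constants, under the size conditions stated in the abstract. No arithmetic condition is needed. The main step is to show that the remote digits of the averages carry almost no additional information about recent samples.

## 2 Generalization problem and memory

Let $\{f(\boldsymbol x,\boldsymbol w)\}$ be a class of binary functions of VC dimension $h\ge1$ on a standard Borel space. To avoid questions of measurability, we take the class to be countable.

**Definition 1** *An environment with drift $\Delta\in[0,1]$ is a sequence of distributions $P_0,P_1,\dots$ with $d_{\rm TV}(P_i,P_{i+1})\le\Delta$. The sample $(\boldsymbol x_i,y_i)$ of age $i$ has distribution $P_i$, and the samples are independent. The risk $R$ is the probability of misclassification under $P_0$.*

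Fix distinct forgetting parameters $\alpha_1,\dots,\alpha_k\in(0,1)$, and put $\lambda_j=1-\alpha_j$.

**Definition 2** *The memory consists of the measures*

$$\mu_j=\alpha_j\sum_{i\ge0}\lambda_j^i\,\delta_{(\boldsymbol x_i,y_i)},\qquad j=1,\dots,k. \tag{1}$$

*A read-out is any measurable, possibly randomized rule which maps the memory to a classifier $\hat f$. It may depend on $\Delta$, and $\hat f$ need not belong to the class. The minimax generalization error is*

$$\mathcal E(\Delta)=\inf_{\text{read-outs}}\ \sup_{\text{environments}}\ \mathrm E\big[R(\hat f)-\inf_{\boldsymbol w}R(\boldsymbol w)\big]. \tag{2}$$

The weighted empirical risk of [1] is the integral of the loss against $\mu_j$. The memory also determines the exponential average of every other bounded feature of the samples.

For $J\subset\{1,\dots,k\}$, write $a_J=\sum_{j\in J}\alpha_j$ and $N_J=\sum_{j\in J}1/\alpha_j$. We omit the subscript for the whole set.

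**Definition 3** *The set $\mathcal B$ of effective parameters consists of the numbers $a_J$ (series) and $1/N_J$ (parallel) for nonempty $J$. We put*

$$\varepsilon_*=\min\Big\{1,\ \min_{\beta\in\mathcal B}\big(\sqrt{h\beta}+\Delta/\beta\big)\Big\}. \tag{3}$$

## 3 Main result

The letter $C$ denotes absolute constants, which may change from line to line. The letter $c$ denotes one sufficiently small positive absolute constant.

**Theorem 1** *If $a\le1/2$, then $\mathcal E(\Delta)\le C\varepsilon_*$. The bound is attained by approximately minimizing a linear combination of the $k$ weighted empirical risks.*

Our main result is the converse.

**Theorem 2** *There is an absolute constant $C_1$ such that, for every class of VC dimension $h$, the conditions*

$$ha\le c^2,\qquad \min\{h\Delta,h\alpha_1,\dots,h\alpha_k\}\ge e^{-c/(ha)} \tag{4}$$

*imply $\mathcal E(\Delta)\ge\varepsilon_*/C_1$.*

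For $k=1$, the lower bound on $h\alpha$ in (4) follows from $h\alpha\le c^2$. Under (4) the minimax error then has the order of $\min\{1,\sqrt{h\alpha}+\Delta/\alpha\}$, and no read-out improves on the learner of [1] by more than a constant factor.

For $k$ parameters in $[\alpha,2\alpha]$ satisfying (4), the order is

$$\min\Big\{1,\ \sqrt{\frac{h\alpha}{k}}+(h\Delta)^{1/3}+\frac{\Delta}{k\alpha}\Big\}. \tag{5}$$

Thus the term $\sqrt{h\alpha}$ can be reduced by a factor of order $\sqrt k$, and by no more.

Theorem 2 also tells how many parameters are needed to cover a range of drifts.

**Corollary 1** *Assume (4) for $\Delta=\Delta_0$. Let $\rho\ge2$ and $\Delta_1>\Delta_0$ satisfy $C_1\rho(h\Delta_1)^{1/3}<1$. If $\mathcal E(\Delta)\le\rho(h\Delta)^{1/3}$ for all $\Delta\in[\Delta_0,\Delta_1]$, then*

$$k\ge\frac{\log(\Delta_1/\Delta_0)}{C\log\rho}. \tag{6}$$

This is the order of the size of a geometric grid of ratio $\rho$. By Theorem 1, such a grid loses at most a factor $C\rho$.

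In a stationary environment, a small error in the memory takes the place of the drift.

**Theorem 3** *Let $h\ge2$, $0<\tau\le1$, $q=h/\tau$ and $T=e^{c/(qa)}$. Assume that $qa\le c^2$ and $q\alpha_j\ge1/T$ for all $j$. For every read-out there are a stationary environment with $\inf_{\boldsymbol w}R(\boldsymbol w)\le\tau$ and a random perturbation of the memory under which the expected generalization error is at least*

$$C^{-1}\sqrt{\tau h/N}. \tag{7}$$

*The perturbation moves each $\mu_j$ in total variation by at most $e^{-T}$, and by at most $\tau e^{-T}$ on average.*

For $k=1$, the choices $\tau=1$ and $\tau=h\alpha/c^2$ give the two orders $\sqrt{h\alpha}$ and $h\alpha$ that appear in [1].

Some restriction such as (4) is necessary.

**Theorem 4** *If $a\ge3$, the memory determines the entire sequence of samples.*

In that case $\mathcal E(\Delta)\le C(h\Delta)^{1/3}$ by [4]. For example, fix $h$, take $\Delta=\alpha^4$ and parameters in $[\alpha,2\alpha]$, and let $\alpha\to0$. Formula (5) holds for $k$ up to a constant times $1/(\alpha\log(1/\alpha))$, and it fails for $k=\lceil3/\alpha\rceil$.

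## 4 Mathematical Analysis

We identify a real sequence $u\in\ell^2$ with the function $u(z)=\sum_{i\ge0}u_iz^i$, and write $\|u\|$ for its $\ell^2$ norm. Let $\mathcal K_J$ be the span of the sequences $(\lambda_j^i)_{i\ge0}$ with $j\in J$.

After proving the upper bound, we show that a slightly blurred memory behaves like a Gaussian observation (Lemmas 1 and 2). We then remove the blur by an entropy argument (Lemma 3).

### 4.1 Proof of Theorem 1

Let $u\in\mathcal K$ satisfy $u(1)=1$, and put $U_i=\sum_{l>i}u_l$. The function

$$R_u(\boldsymbol w)=\sum_iu_i\,1[f(\boldsymbol x_i,\boldsymbol w)\ne y_i]$$

is a linear combination of the weighted empirical risks. It satisfies

$$\mathrm E\sup_{\boldsymbol w}|R_u(\boldsymbol w)-R(\boldsymbol w)|\le C\sqrt h\,\|u\|+\Delta\sum_i|U_i|. \tag{8}$$

The second term bounds the bias, by summation by parts. The first follows from symmetrization and Dudley's entropy integral. Here we use the fact that the $L^2$ covering numbers of the class are at most $(C/\epsilon)^{Ch}$ under every probability measure [14], applied to the measure with weights $u_i^2/\|u\|^2$.

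It therefore suffices to find, for each $\beta\in\mathcal B$, such a $u$ with

$$\|u\|^2\le C\beta,\qquad \sum_i|U_i|\le C/\beta. \tag{9}$$

Put $s=1-z$ and $\gamma_j=\alpha_j/\lambda_j\in[\alpha_j,2\alpha_j]$. Then $\mathcal K$ consists of the real rational functions of $s$ that vanish at infinity and whose only poles are simple poles among the $-\gamma_j$.

*Parallel: $\beta=1/N_J$.* Let $G$ be the sum over $j\in J$ of independent variables with distributions $(\alpha_j\lambda_j^i)_{i\ge0}$. Then $N_J/2\le\mathrm EG\le N_J$ and $\mathrm E[G(G-1)]\le2(\mathrm EG)^2$. Take $u_i=\Pr[G>i]/\mathrm EG$, that is,

$$u=\frac1{s\,\mathrm EG}\Big(1-\prod_{j\in J}\frac{\gamma_j}{s+\gamma_j}\Big)\in\mathcal K.$$

We have $\|u\|^2\le1/\mathrm EG$ and $\sum_i U_i=\sum_i iu_i\le\mathrm EG$, which gives (9).

*Series: $\beta=a_J$.* If some $j\in J$ has $\alpha_j\ge\beta/8$, use that parameter alone. Otherwise divide $J$ into four groups, each with sum at least $\beta/8$. For one group let $\Gamma=\sum\gamma_j$, and define, with all indices in that group,

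$$F(s)=\frac s\Gamma\Big(1-\prod_j\frac s{s+\gamma_j}\Big)=\sum_j\frac{\gamma_j}\Gamma\prod_{l\le j}\frac s{s+\gamma_l}.$$

For $\operatorname{Re}s\ge0$, the two expressions give

$$|F|\le\min\{1,2|s|/\Gamma\},\qquad |1-F|\le\Gamma/|s|,\qquad |F'|\le\Gamma/|s|^2.$$

With one such function for each group, take $u=1-F_1F_2F_3F_4\in\mathcal K$. Then $u=1$ at $z=1$, and $U=F_1F_2F_3F_4/s$. On $|z|=1$ we get

$$|u|\le\frac{C\beta}{\beta+|s|},\qquad |U|\le\frac C{\beta+|s|},\qquad |U'|\le\frac C{(\beta+|s|)^2}.$$

Parseval's identity yields $\|u\|^2\le C\beta$ and $\sum_i(1+\beta^2i^2)U_i^2\le C/\beta$. The Cauchy–Schwarz inequality now gives (9). ∎

### 4.2 Sums of random signs

The next lemma has no dependence on the dimension, and the Gaussian term in it may be extremely small. Its proof combines Lindeberg's replacement method with a positive-definiteness argument known from [15, 16]. Related one-sided Gaussian bounds for densities appear in [17].

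**Lemma 1** *There is an absolute constant $c_0>0$ with the following property. Let $v_1,\dots,v_L\in\mathbb R^k$, $Q\succ0$ and $0<\ell\le1$ satisfy*

$$Q+\sum_iv_iv_i^\top=I,\qquad \max_i\,v_i^\top\Big(Q+\sum_{j>i}v_jv_j^\top\Big)^{-1}v_i\le\ell,\qquad Le^{-c_0/\ell}\le1. \tag{10}$$

*Let $\xi_i\in\{-1,1\}$ be independent with means $b_i$, and let $G\sim N(0,Q)$ be independent of them. Assume $|b_i|\le1/2$. For numbers $|m_i|\le1/2$, put*

$$Y=G+\sum_i(\xi_i-b_i)v_i,\qquad \sigma=\sum_im_i\frac{\xi_i-b_i}{1-b_i^2},\qquad D=\sum_i\big((b_i^2+m_i^2)|v_i|^2+|v_i|^4\big).$$

*Then the density of $Y$ is at most $Ce^{CD}$, and*

$$\mathrm E\big|\mathrm E[\sigma\mid Y]\big|\le Ce^{CD}\Big(\Big|\sum_im_iv_i\Big|+D+L^2e^{-c_0/\ell}\Big). \tag{11}$$

*Proof. Step 1: one sign.* Let $b=\tanh x_0$ and $\phi(z)=\mathrm Ee^{z(\xi-b)}=(\cosh z+b\sinh z)e^{-bz}$. With $t=\sin^2y$,

$$|\phi(x+\mathrm iy)|^2=\phi(x)^2\big(1-t+t\tanh^2(x+x_0)\big).$$

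Put $d=(|\tanh(x+x_0)|-|b|)_+$. Since $\tanh$ is 1-Lipschitz, we have $d\le|x|$ and

$$\frac{x^2}2-\log\phi(x)=\int_0^x(x-r)\tanh^2(r+x_0)\,dr\ge\int_0^dr(d-r)^2\,dr=\frac{d^4}{12}.$$

Write $\kappa=1/2-b^2\in[1/4,1/2]$. Using $\tanh^2(x+x_0)\le2b^2+2d^2$, we obtain

$$\frac{x^2}2-\log|\phi(x+\mathrm iy)|\ge\kappa t-d^2t+\frac{d^4}{12}\ge\kappa t-3t^2. \tag{12}$$

For $K\ge4$ define

$$\Lambda_K(t)=\frac tK+\Big(\kappa-\frac1K\Big)\frac{1-e^{-Kt}}K .$$

It is increasing, and $\kappa t-Kt^2/4\le\Lambda_K(t)\le\kappa t$ for $t\ge0$.

Suppose that $F$ is nondecreasing on $[0,1]$ and $F(t)\ge\kappa t-C't^2$, where $C'\ge1$. We claim that $F\ge\Lambda_K$ on $[0,1]$ when $K$ is large in terms of $C'$. Put $t_0=1/(16C')$. The convex function $\Lambda_K'$ equals $\kappa$ at 0, and at $t_0$ it is at most $1/8\le\kappa-2C't_0$. This proves the claim on $[0,t_0]$. On $[t_0,1]$ we have $\Lambda_K\le2/K\le t_0/8\le F(t_0)$.

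Apply the claim first to the infimum over $x$ of the left side of (12), and then to $t\mapsto\Lambda_K(\sin^2\sqrt t)$. We obtain absolute constants $K,K'$ such that

$$\psi(y)=e^{-\Lambda_K(\sin^2y)},\qquad \tilde\psi(y)=e^{-\Lambda_{K'}(y^2)}$$

satisfy

$$|\phi(x+\mathrm iy)|\le e^{x^2/2}\psi(y),\qquad e^{-1/2}\le\psi\le1,\qquad \psi\le\tilde\psi\ \text{ on }[-1,1], \tag{13}$$

$$e^{-y^2/2}\le\tilde\psi(y)\le e^{-y^2/2}+C(b^2y^2+y^4). \tag{14}$$

Moreover, $\psi(y)$ and $\tilde\psi(y)e^{y^2/K'}$ are characteristic functions. Indeed, characteristic functions are closed under products and under $g\mapsto e^{r(g-1)}$ for $r\ge0$. Both functions arise in this way from $\cos2y$ and Gaussians.

*Step 2: integrals of products.* Let $\Psi$ be a positive characteristic function on $\mathbb R^k$, and let $M\succ0$. Under the probability density proportional to $\Psi(y)e^{-y^\top My/2}$,

$$\mathrm Ee^{\langle v,y\rangle}\le e^{v^\top M^{-1}v/2}. \tag{15}$$

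To see this, complete the square. The remaining integral $\int\Psi(y+y')e^{-y^\top My/2}dy$ is a positive definite function of $y'$, so it is largest at $y'=0$.

Write $y_j=\langle v_j,y\rangle$, and consider weights of the form

$$W(y)=(2\pi)^{-k/2}e^{-y^\top Qy/2}\prod_jg_j(y_j).$$

Each $g_j$ is $1$, $\psi_j$, $\tilde\psi_j$ or the Gaussian factor $e^{-y_j^2/2}$, where the subscript $j$ means $b=b_j$. After normalization, $W$ satisfies (15) with $M=(2/K')(Q+\sum v_jv_j^\top)$, the sum being over the factors of the last two kinds.

Let $W_i$ have $g_j=\psi_j$ for $j\le i$ and $g_j=\tilde\psi_j$ for $j>i$. Let $Z_i=\int W_i$.

When all factors are Gaussian, the integral is 1. Replace them by the $\tilde\psi_i$ one at a time. By (10), $v_i^\top(I-v_iv_i^\top)^{-1}v_i\le1$, so $|v_i|^2\le1/2$. With the $i$th factor omitted we therefore have $M\succeq I/K'$, and (15) gives

$$\mathrm Ey_i^2\le C|v_i|^2,\qquad \mathrm Ey_i^4\le C|v_i|^4,\qquad \mathrm Ee^{-y_i^2/2}\ge1/C.$$

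By (14), the $i$th replacement multiplies the integral by at most $1+C(b_i^2|v_i|^2+|v_i|^4)$. Hence $Z_0\le e^{CD}$.

Next omit the $i$th factor from $W_{i-1}$. For the normalized weight, (10) and (15) give $\Pr[|y_i|>1]\le2e^{-c_0/\ell}$ with $c_0=1/K'$. They also give $\mathrm E\tilde\psi_i(y_i)\ge1/C$. Thus the unnormalized mass $\delta_i$ of $\{|y_i|>1\}$ is at most $Ce^{-c_0/\ell}Z_{i-1}$.

By (13), $Z_i\le Z_{i-1}+\delta_i$, so all the $Z_i$ are at most $Ce^{CD}$. Divide the set $\Omega=\{\max_j|y_j|>1\}$ according to the last index with $|y_j|>1$. We get

$$\int_\Omega W_L\le\sum_i\delta_i\le CLe^{-c_0/\ell}e^{CD}. \tag{16}$$

*Step 3: inversion.* Let $p$ be the density of $Y$, and let $\nu$ be the standard normal density on $\mathbb R^k$. Write $z=x+\mathrm iy$ and $z_j=v_j^\top z$. Fourier inversion after exponential tilting gives

$$p(x)=(2\pi)^{-k}\int e^{-z^\top x+z^\top Qz/2}\prod_j\phi_j(z_j)\,dy.$$

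By (10) and (13), $p\le Z_L\nu$. This proves the first assertion.

The same formula holds for $p(x)\mathrm E[\sigma\mid Y=x]$ if the product is replaced by $\sum_im_i\chi_i(z_i)\prod_{j\ne i}\phi_j(z_j)$. Here $\chi(z)=e^{-bz}\sinh z$. For scalar $z=x+\mathrm iy$,

$$|\chi(z)|\le Ce^{x^2/2}\psi(y),\qquad |\chi(z)-z\phi(z)|\le C(|b||z|^2+|z|^3)e^{x^2/2}\psi(y).$$

The second estimate follows from Taylor's formula for $|z|\le1$, and from the first estimate and (13) otherwise.

Use the first estimate on $\Omega$. Use the second outside $\Omega$, where $W_L\le W_0$. With $\bar v=\sum m_iv_i$, the left side of (11) is at most

$$CL\int_\Omega W_L+\iint\Big(|\bar v^\top z|+C\sum_i|m_i|\big(|b_i||z_i|^2+|z_i|^3\big)\Big)\nu(x)W_0(y)\,dx\,dy.$$

Under $\nu\otimes W_0/Z_0$, inequality (15) gives $\mathrm E|v^\top z|^r\le C|v|^r$ for $r=1,2,3$. Also $\sum_i|m_i|(|b_i||v_i|^2+|v_i|^3)\le D$. Together with (16), this proves (11). ∎

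### 4.3 Orthonormal coordinates for the memory

Let

$$B_J(z)=\prod_{j\in J}\frac{\lambda_j-z}{1-\lambda_jz}.$$

Multiplication by $B_J$ is an isometry of $\ell^2$ onto $\mathcal K_J^\perp$. Consequently, for disjoint sets $J_1,J_2$, there is an orthogonal decomposition [18]

$$\mathcal K_{J_1\cup J_2}=\mathcal K_{J_1}\oplus B_{J_1}\mathcal K_{J_2}. \tag{17}$$

Choose an orthonormal basis of $\mathcal K$. From now on, $v_i\in\mathbb R^k$ is the vector of the $i$th terms of the basis sequences. Thus $|\sum_i u_iv_i|$ is the norm of the projection of $u$ onto $\mathcal K$.

The backward shift acts on $\mathcal K$ with eigenvalues $\lambda_j$. Hence there is a matrix $A$ with

$$v_{i+1}=Av_i,\qquad \det A=\prod_j\lambda_j,\qquad \Sigma_i:=\sum_{l\ge i}v_lv_l^\top=A^i(A^i)^\top. \tag{18}$$

In particular, $I=\Sigma_0\succeq\Sigma_1\succeq\cdots$.

**Lemma 2** *For $i\ge0$, $n\ge1$ and $0\le r\le1$,*

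$$|v_i|^2\le\min\Big\{2a,\ C\sqrt{\frac a{i+1}}\Big\},\qquad \sum_{i\ge n}|v_i|^2\le\frac{kN}n,\qquad \Big|\sum_ir^iv_i\Big|^2\le2N. \tag{19}$$

*Proof.* Let $\hat B_l$ be the coefficients of $B$. Projecting $z^i$ onto $\mathcal K^\perp$ shows that $|v_i|^2=\sum_{l>i}\hat B_l^2$. This is at most $1-B(0)^2\le2a$.

For $|z|<1$ we have

$$1-|B(z)|^2\le\sum_j\frac{(1-\lambda_j^2)(1-|z|^2)}{|1-\lambda_jz|^2}. \tag{20}$$

Take $r^2=1-1/(i+1)$, and use $|1-\lambda_jre^{\mathrm it}|\ge|t|/\pi$ for $|t|\le\pi$. Then

$$(1-e^{-1})|v_i|^2\le\sum_l\hat B_l^2(1-r^{2l})\le\int_0^\pi\min\Big\{1,\frac{Ca}{(i+1)t^2}\Big\}dt\le C\sqrt{\frac a{i+1}}.$$

On the unit circle, $|B'|=\sum_j(1-\lambda_j^2)/|1-\lambda_jz|^2$. This is at most $2N$ and has mean $k$. Hence $\sum_i i|v_i|^2\le\|B'\|^2/2\le kN$, which gives the second inequality.

Finally, $|\sum_i r^iv_i|^2=(1-B(r)^2)/(1-r^2)\le2N$ by (20). The case $r=1$ follows by continuity. ∎

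The lemma applies equally to every subfamily of the parameters.

### 4.4 A random environment

Let $q\ge1$ and $T=e^{c/(qa)}$. Assume $qa\le c^2$ and $q\alpha_j\ge1/T$ for all $j$. Then

$$T\ge e^{1/c},\qquad k\le T,\qquad N\le qT^2.$$

Set

$$n=2\lceil qT^4\rceil,\qquad r_*=\lceil T^{11}\rceil,\qquad L=r_*n\le8qT^{15}.$$

A *profile* is a sequence with $m_0\ge0$, $|m_i|\le1/2$, and $m_i=0$ for $i\ge n/2$.

Choose $d\le q$ points of a shattered set, called active points, and give each probability $1/q$. Any remaining probability goes to one further point of the shattered set, with label 0.

For each active point independently, draw independent uniform variables $\theta_0,\theta_1,\dots$ from $[-1,1]$. When that point is the input at age $i$, the sign $\xi_i=2y_i-1$ has mean

$$b_i=\sum_{r\ge0}\theta_r\,m_{|i-rn|}. \tag{21}$$

At most one term of this sum is nonzero. The drift of this environment is at most $\max_i|m_{i+1}-m_i|$. The construction is invariant in distribution under a shift by $n$.

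**Lemma 3** *There is an absolute constant $c_1>0$ such that, if*

$$\Big|\sum_im_iv_i\Big|^2\le c_1q,\qquad \sum_im_i^2|v_i|^2\le c_1, \tag{22}$$

*then every read-out has generalization error at least $dm_0/(16q)$ on average over these environments.*

*Proof. Step 1: reduction to one point.* As in Assouad's method, fix an active point. Let $S$ be the set of ages at which it is the input. Reveal to the learner all inputs, all labels at other points, and all the variables $\theta$ except the $\theta_0$ of this point. The memory is a function of the revealed data and

$$X=\sum_{i\in S}\xi_iv_i.$$

Given $S,\theta_1,\theta_2,\dots$, the other revealed data are independent of $(\theta_0,X)$.

Write $\mathcal G=(S,\theta_0,\theta_1,\dots)$. The derivative of the log-likelihood of the signs with respect to $\theta_0$ is

$$\sigma=\sum_{i\in S}m_i\frac{\xi_i-b_i}{1-b_i^2}.$$

The derivative of the conditional law of $X$ therefore has density $\mathrm E[\sigma\mid X,\mathcal G]$ with respect to that law. Put

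$$V=\mathrm E\big[\,|\mathrm E[\sigma\mid X,\mathcal G]|\ \big|\ S,\theta_1,\theta_2,\dots\big].$$

Integrating the derivative over $[-1,1]$ shows that the laws of $X$ at $\theta_0=t$ and $\theta_0=-t$ are within total variation distance $V$, for every $t$. Given $|\theta_0|$, the learner thus mistakes the sign of $\theta_0$ with probability at least $(1-V)/2$. A mistake costs $|\theta_0|m_0/q$ in excess risk.

Summing over the active points, we see that it suffices to prove

$$\Pr[V\le1/2]\ge1/2. \tag{23}$$

*Step 2: a good set of ages.* For $0\le i\le L$ let

$$M_i=\Sigma_L/q+\sum_{l\in S,\ i\le l<L}v_lv_l^\top,$$

so that $\mathrm EM_i=\Sigma_i/q$. Call $S$ good if both of the following hold:

- $|S\cap[0,L)|\le2L/q$;
- $M_i\succeq\Sigma_i/(2q)$ for $i=0$ and for every $i\le L$ with $i-1\in S$.

We use the matrix Chernoff inequality [19]. If independent positive semidefinite $k\times k$ matrices have norms at most $t$ and their sum has mean $I$, then the sum is $\succeq I/2$ except with probability at most $ke^{-1/(8t)}$.

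Apply it to $q\Sigma_i^{-1/2}M_i\Sigma_i^{-1/2}$, dividing the deterministic term into small pieces. By (18) and (19), the random terms have norms at most $q|v_{l-i}|^2\le2qa$. Since $M_i$ is independent of the event $i-1\in S$, for small $c$ we obtain

$$\Pr[S\text{ is not good}]\le e^{-L/(3q)}+(1+L/q)\,k\,T^{-1/(16c)}\le T^{-20}. \tag{24}$$

*Step 3: the blurred memory.* With an independent standard normal vector $G$, put

$$Y_r=X+q^{-1/2}A^{rn}G,\qquad r=0,1,\dots$$

Let $S$ be good, and condition on $\mathcal G$ and on the signs of age at least $L$. Then $M_0^{-1/2}Y_{r_*}$ is a translate of the variable in Lemma 1, formed from the vectors $M_0^{-1/2}v_i$ with $i\in S\cap[0,L)$. There are at most $16T^{15}$ of these vectors. For each of them,

$$v_i^\top M_{i+1}^{-1}v_i\le2q\,v_0^\top\Sigma_1^{-1}v_0=\frac{2q|v_0|^2}{1-|v_0|^2}\le8qa.$$

We may thus take $\ell=8qa$, so that $e^{-c_0/\ell}=T^{-c_0/(8c)}$. For small $c$, condition (10) holds and the last term in the parentheses of (11) is at most $1/T$.

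For all values of the $\theta_r$, the quantity $D$ is at most

$$\bar D=\sum_{i\in S,\ i<L}\Big(2q\big(2m_i^2+1[i\ge n/2]\big)|v_i|^2+4q^2|v_i|^4\Big).$$

By (19) and (22),

$$\mathrm E\bar D\le4c_1+4kN/n+Cqa\log(2+aL)\le4c_1+Cc.$$

The square of the first term in the parentheses of (11) is at most $2q|\sum_{i\in S}m_iv_i|^2$. By (22), this has expectation at most $4c_1$.

Choose $c_1$, and then $c$, small enough. By Markov's inequality and (24), with probability at least $3/4$ the set $S$ satisfies

$$\mathrm E\big[\,|\mathrm E[\sigma\mid Y_{r_*},\mathcal G]|\ \big|\ \mathcal G\big]\le1/4\qquad\text{for all values of the }\theta_r. \tag{25}$$

Here Jensen's inequality has removed the conditioning on the old signs.

We also have $D\le k$ for every good $S$. So, by Lemma 1, the conditional density of $Y_{r_*}$ given $\mathcal G$ is at most $q^{k/2}e^{Ck}$ whenever $S$ is good.

*Step 4: removing the blur.* The information in $X$ about a block of signs is bounded by the contraction of volume during that block. This is the familiar bound on the projection entropy of a self-affine measure; compare [20]. We derive it, and show that the blurred memory nearly attains it.

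Let $H_r$ be the differential entropy of $Y_r$ given $\mathcal G$, averaged over $\mathcal G$. Put $\zeta=-\log\det A\le2a$. The conditional covariance of $Y_r$ has mean trace at most $2k/q$. Hence

$$H_r\le-\tfrac k2\log q+Ck\qquad\text{for all }r. \tag{26}$$

The conditional entropy is always at least that of the Gaussian term, so it is at least $-\frac k2\log q-rn\zeta$. For $r=r_*$, use this when $S$ is not good, and use the density bound of Step 3 otherwise. By (24),

$$H_{r_*}\ge-\tfrac k2\log q-Ck-2aLT^{-20}.$$

Therefore $H_0-H_{r_*}\le Ck$.

Let $\Xi=(\xi_i)_{i\in S,\,i<n}$. Given $\mathcal G$ and $\Xi$, the vector $Y_r$ is a translate of $A^nY'_{r-1}$, where $Y'_{r-1}$ is defined like $Y_{r-1}$ from the data shifted by $n$. By the shift invariance of the construction, the conditional mutual information is

$$\mathsf I_r:=\mathsf I(\Xi;Y_r\mid\mathcal G)=H_r-H_{r-1}+n\zeta. \tag{27}$$

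The noise covariances $\Sigma_{rn}/q$ decrease, so $\mathsf I_r$ is nondecreasing by data processing. Thus $H_r$ is a convex sequence. It is bounded above by (26), so its increments are nonpositive, and $\mathsf I_r\le n\zeta$ for all $r$.

Since $Y_r\to X$, lower semicontinuity of mutual information and Fatou's lemma give $\mathsf I(\Xi;X\mid\mathcal G)\le n\zeta$. Convexity also gives $\mathsf I_{r_*}\ge n\zeta-Ck/r_*$. Given $\mathcal G$, the variables $\Xi,X,Y_{r_*}$ form a Markov chain. Hence

$$\mathsf I(\Xi;X\mid Y_{r_*},\mathcal G)\le Ck/r_*\le CT^{-10}. \tag{28}$$

Given $\mathcal G$, the variable $\sigma$ is a function of $\Xi$. Its absolute value is at most $|S\cap[0,n)|$, which has second moment at most $CT^8$. Pinsker's inequality and the Cauchy–Schwarz inequality turn (28) into

$$\mathrm E\big|\mathrm E[\sigma\mid X,\mathcal G]-\mathrm E[\sigma\mid Y_{r_*},\mathcal G]\big|\le C/T.$$

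By Markov's inequality, this difference contributes at most $1/4$ to $V$ with probability at least $3/4$. Together with (25), this proves (23). ∎

### 4.5 Proofs of Theorems 2 and 3

Let $\eta>0$ be an absolute constant, small in terms of $c_1$.

*Proof of Theorem 2.* Take $q=d=h$ and $\epsilon=\eta\varepsilon_*$. By (4), $1/\Delta\le hT$. By Lemma 3, it suffices to find a profile satisfying (22), with $m_0\ge\epsilon/2$ and with increments at most $\Delta$.

Put $\omega=(\Delta^2/h)^{1/3}$, so that $\sqrt{h\omega}=\Delta/\omega=(h\Delta)^{1/3}$. Let $J_1=\{j:\alpha_j\le\omega\}$, and let $J_2$ be its complement.

*Case 1: $a_{J_1}\ge\omega$ or $N_{J_2}\ge1/\omega$.* Adding parameters one at a time, we find an element of $\mathcal B$ in $[\omega/2,2\omega]$. Hence $\varepsilon_*\le3(h\Delta)^{1/3}$. Take $m_i=(\epsilon-i\Delta)_+$. Then

$$\|m\|^2\le\epsilon^2+\epsilon^3/\Delta\le C\eta^2h.$$

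The left sides of (22) are at most $\|m\|^2$ and $2a\|m\|^2$ respectively, so (22) holds.

*Case 2: $a_{J_1}<\omega$ and $N_{J_2}<1/\omega$.* By (3),

$$\varepsilon_*a_{J_1}\le2\Delta,\qquad \varepsilon_*^2N_{J_2}\le4h. \tag{29}$$

These also hold when one of the sets is empty. Let $\beta=\Delta/\varepsilon_*$. Since $\varepsilon_*\ge\min\{1,(h\Delta)^{1/3}\}\ge\Delta$, we have $\Delta\le\beta\le1$. Also $a_{J_1}\le2\beta$. Define

$$g(z)=\frac1{1-(1-\beta)z},\qquad u=\epsilon B_{J_1}g,\qquad m_i=u_i\,(1-2i/n)_+.$$

The factor $B_{J_1}$ makes $u$ invisible to the slowly forgetting averages. We have $m_0=\epsilon B_{J_1}(0)\ge\epsilon/2$.

Wiener's inequality [21] states that a power series bounded by 1 in the unit disc, with constant term $t$, has all its other coefficients bounded by $1-|t|^2$. For $B_{J_1}$ this bound is at most $2a_{J_1}\le4\beta$. Hence

$$|u_i-(1-\beta)u_{i-1}|\le4\epsilon\beta\qquad(i\ge1).$$

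By induction $|u_i|\le4\epsilon$, and then $|u_i-u_{i-1}|\le8\eta\Delta$. The increments of $m$ are at most $8\eta\Delta+8\epsilon/n\le\Delta$.

We have $\|g\|^2\le1/\beta$ and $\|g'\|\le\beta^{-3/2}$. Also $|B_{J_1}'|\le2N$ on the unit circle. Therefore

$$\|m-u\|\le\frac2n\|u'\|\le\frac{2\epsilon}n\Big(2N+\frac1\beta\Big)\beta^{-1/2}\le\eta\sqrt h.$$

By (17), the projection of $u$ onto $\mathcal K$ has the same norm as the projection of $\epsilon g$ onto $\mathcal K_{J_2}$. By Lemma 2 and (29), that norm is at most $\epsilon\sqrt{2N_{J_2}}\le3\eta\sqrt h$. Thus $|\sum_i m_iv_i|\le4\eta\sqrt h$.

Finally, (17) splits $|v_i|^2$ into two parts. The first is at most $2a_{J_1}$. The second sums over $i$ to $|J_2|\le aN_{J_2}$. Hence

$$\sum_im_i^2|v_i|^2\le2a_{J_1}\epsilon^2/\beta+16\epsilon^2aN_{J_2}\le4\eta^2+64\eta^2ha.$$

This proves (22). ∎

*Proof of Theorem 3.* Take $q=h/\tau$ and $d=h-1$. Let $m_i=\epsilon=\eta\sqrt{q/N}$ for $i<n/2$. This is a profile, because $q/N\le qa\le1$. By (18) and (19),

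$$\Big|\sum_im_iv_i\Big|=\epsilon\Big|(I-A^{n/2})\sum_iv_i\Big|\le2\epsilon\sqrt{2N}\le3\eta\sqrt q,$$

$$\sum_im_i^2|v_i|^2\le\epsilon^2k\le\eta^2qa.$$

By Lemma 3, for some values of the $\theta$'s the expected error is at least $\tau\epsilon/32$, which has the order (7).

Consider the stationary environment equal to the corresponding $P_0$. Its least risk is at most $\tau$. Couple the two sample sequences so that all inputs agree and all labels of age less than $n/2$ agree. The two values of $\mu_j$ then differ by at most $\lambda_j^{n/2}\le e^{-T}$. Only active points contribute to the difference, so its mean is at most $\tau e^{-T}$.

The memory of the environment (21) is therefore an admissible perturbation of the stationary memory. ∎

### 4.6 Proofs of Corollary 1 and Theorem 4

*Proof of Corollary 1.* Let $\Delta\in[\Delta_0,\Delta_1]$ and $\omega=(\Delta^2/h)^{1/3}$. By Theorem 2, some $\beta\in\mathcal B$ satisfies $\sqrt{\beta/\omega}+\omega/\beta\le C_1\rho$. It therefore lies within a factor $\rho'=(C_1\rho)^2$ of $\omega$.

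Every $\beta\in\mathcal B$ satisfies $\sum_j\min\{\alpha_j/\beta,\beta/\alpha_j\}\ge1$. Consequently

$$\sum_j\min\big\{1,\ \rho'e^{-|\log(\omega/\alpha_j)|}\big\}\ge1.$$

Integrating with respect to $\log\omega$ gives $\frac23\log(\Delta_1/\Delta_0)\le k(2+2\log\rho')$. ∎

*Proof of Theorem 4.* We count real zeros in the manner of Borwein, Erdélyi and Kós [22].

Suppose that two different sample sequences have the same memory. Choose a labeled point whose sets of ages in the two sequences differ. Subtract the generating functions of these sets, and divide by the leading monomial. We obtain a power series $F$ with coefficients in $\{-1,0,1\}$ such that $F(0)=1$ and $F(\lambda_j)=0$ for all $j$.

The map $\varphi(z)=2z/(3-z)$ sends the unit disc into itself, and $|\varphi(re^{\mathrm it})|\le|\varphi(e^{\mathrm it})|$ for $0\le r<1$. Thus

$$|F(\varphi(re^{\mathrm it}))|\le\frac2{1-|\varphi(e^{\mathrm it})|^2}=\frac{2|3-e^{\mathrm it}|^2}{3|1-e^{\mathrm it}|^2}.$$

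The logarithm of the right side has mean $\log6$. The function $F\circ\varphi$ vanishes at the points $3\lambda_j/(2+\lambda_j)\le1-2\alpha_j/3$. Jensen's formula gives $2a/3\le\log6<2$, so $a<3$. ∎

## 5 Concluding remarks and future works

Under condition (4), a system with several forgetting parameters is as good as the best single parameter obtained from them in series or in parallel, up to an absolute constant. Neither exact arithmetic nor a nonlinear read-out gives more.

We have not settled the case in which the environment is exactly stationary and the memory is also exact. Theorem 2 needs a small drift, and Theorem 3 needs a small perturbation. Without either, one must compare Bernoulli convolutions of different biases at all scales, and the arithmetic of the $\alpha_j$ may matter.

The minimax error also remains undetermined between the range of (4) and that of Theorem 4, in particular for $1/h\le a<3$. Finally, we have not tried to optimize the constants.
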